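# Convex Programs, Surrogate Risk, and the Price of Tractability

Claude

*Autonomous unpublished manuscript*

Kernel machines, $\ell_1$-regularized boosting, and their relatives minimize a convex surrogate of the 0–1 loss under a penalty that can be written as a semidefinite program. We ask how much accuracy is lost by requiring this program to be small, and we give lower bounds that use no complexity-theoretic assumption. For a penalty of size $r$, however it is designed and tuned, the excess surrogate risk is bounded below in terms of a Rademacher average whose signs need only be about $(\log r)$-wise independent. As a consequence, there are $d$-dimensional problems that a majority vote solves from $O(d\log d)$ examples, but on which every such method of size $\exp(cd/\log^4 d)$ has constant excess surrogate risk at a given polynomial sample size. For halfspaces with random label noise, the excess is at least $c/\log n$. The proof shows that indistinguishability by low-degree polynomials implies lower bounds for all semidefinite relaxations, with the loss of only a constant factor. Its main tool is a Newton iteration that approximates any smoothed positive semidefinite matrix function by a sum of squares of low degree.

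KEY WORDS: Convex optimization; Extension complexity; Low-degree polynomials; Rademacher complexity; Semidefinite programming; Surrogate loss.

## 1. INTRODUCTION

Convex methods are used in statistics because they can be computed. In practice this means that the model is expressed as a linear, second-order cone, or semidefinite program of moderate size (Ben-Tal and Nemirovski 2001). Convexity alone guarantees little, since optimizing over the convex hull of a class can be as hard as searching the class.

Bartlett, Jordan, and McAuliffe (2006) asked what is lost statistically when a classifier is designed for the computational benefits of convexity. Extending work of Zhang (2004), they settled the part of this question that concerns the loss. For a classification-calibrated surrogate $\phi$, they proved
$$\psi\big(R(f)-R^*\big)\le R_\phi(f)-R_\phi^*, \tag{1}$$
where $R$ is the misclassification risk, $R_\phi(f)=\mathbf E\phi(Yf(X))$, stars denote infima over all functions, and $\psi$ is an explicit transform of $\phi$. They then bounded the right side for convex classes of small Rademacher complexity. This leaves the part of the question that concerns the program. If some fast algorithm makes the right side of (1) small, can a small convex program do so too?

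The known negative answers are partial. Lower bounds for kernel methods (Ben-David, Eiron, and Simon 2002; Daniely and Malach 2020) rely on linear or Hilbert space structure. Long and Servedio (2010) and Diakonikolas, Gouleakis, and Tzamos (2019) fixed the class to be linear in the covariates. Zhang, Wainwright, and Jordan (2017) treated coordinatewise penalties. Celentano and Montanari (2022) and Tan, Yang, and Rush (2026) allowed broad families of convex penalties and found gaps in the limiting risk of high-dimensional regression. Feldman, Guzmán, and Vempala (2021) transferred statistical query lower bounds to convex programs, which requires a problem that is hard for statistical queries. Chandrasekaran and Jordan (2013) studied the trade-off between the size of a relaxation and its sample complexity for particular hierarchies, and Barak and Moitra (2016) proved a lower bound for the sum-of-squares hierarchy.

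We treat all semidefinite-representable penalties at once. The penalty may depend arbitrarily on the covariates, and an oracle may tune it. For a penalty of size $r$ and a class $\mathcal F$ of targets, we show that the worst-case excess $\phi$-risk at the $n$ design points is at least
$$c\,\mathrm{Rad}_t(\mathcal F)^2,\qquad t\asymp\log(rn)\,(\log\log(rn))^3, \tag{2}$$
whenever this quantity exceeds a multiple of $\log(rn)/n$. Here $\mathrm{Rad}_t$ is the largest Rademacher average that can be obtained from signs that look independent to polynomials of degree $t$. It can be of constant order when the ordinary Rademacher average is tiny. This yields nearly exponential lower bounds on program size for problems that elementary algorithms solve.

Proving (2) requires a lower bound for arbitrary semidefinite relaxations against a *random* objective. For linear programs, bounds of this type were given by Brown-Cohen and Raghavendra (2020) and Fawzi (2021). For semidefinite programs, Lee, Raghavendra, and Steurer (2015) obtained worst-case bounds by embedding a small hard instance among many variables. Their bounds are quasi-polynomial for constant-factor approximation. Hopkins et al. (2017) reduced sum-of-squares algorithms for planted problems to the top eigenvalue of a low-degree matrix polynomial, and conjectured that scalar polynomials suffice.

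We share with the last two articles the strategy of replacing a semidefinite certificate by a low-degree object. The obstacle is that positivity of an ill-conditioned matrix is hard to express in low degree. Our main technical result, Theorem 3, overcomes this with a degree that is nearly logarithmic in the condition number. To our knowledge, both it and the resulting average-case bound, Theorem 2, are new.

Our bounds concern the fitted values and their $\phi$-risk, and so they limit what (1) can deliver. They do not bound the 0–1 risk of the sign of the fit, and Section 4.1 shows that this restriction is necessary.

Section 2 states the general lower bound and reduces it to a result on relaxations, which is proved in Section 3. Section 4 treats random design, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2. RELATING ESTIMATION ERROR TO PROGRAM SIZE

In this section the covariates $x_1,\dots,x_n$ are fixed, with $n\ge16$, and we identify a function with its vector of values. The letters $c$ and $C$ denote positive constants that depend at most on the constant $L$ introduced in Section 2.2.

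### 2.1 Setup

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|_n=\frac1n\sum_i|u_i|$. The Rademacher average of $K\subseteq\mathbb R^n$ is
$$\mathrm{Rad}(K)=\mathbf E\sup_{u\in K}\langle y,u\rangle,$$
where $y$ is uniform on $\{\pm1\}^n$.

*Definition 1.* A set $K$ has *size* at most $r$ if $K=\{u:\ \mathcal M(u,v)\succeq0\text{ for some }v\}$, where $\mathcal M$ is an affine map into the symmetric $r\times r$ matrices. A *penalty* is a lower semicontinuous convex function $h:\mathbb R^n\to\mathbb R\cup\{\infty\}$. Its size is that of its epigraph.

The coefficients of $\mathcal M$ are unrestricted, and they need not be efficiently computable. A penalty on functions induces a penalty on $\mathbb R^n$ by minimizing over the functions with given values. Every reproducing kernel Hilbert space norm then has size $O(n)$. The $\ell_1$ norm over $p$ base classifiers has size $O(n+p)$. Group norms, total variation, the nuclear norm, and each fixed level of the sum-of-squares hierarchy have polynomial size.

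Fix a closed interval $I\supseteq[-1,1]$, symmetric about 0, in which the fitted values must lie.

*Definition 2.* A *semidefinite method of size $r$* is a list of penalties $h_1,\dots,h_M$ whose sizes sum to at most $r$. The list may depend on the covariates but not on the labels. Given labels $Y_i\in\{\pm1\}$, a vector $u\in I^n$ is a *solution* if, for some $j$, we have $h_j(u)<\infty$ and $u$ minimizes
$$\hat R_\phi(v)=\frac1n\sum_{i=1}^n\phi(Y_iv_i)\quad\text{over}\quad\{v\in I^n:h_j(v)\le h_j(u)\}.$$

Every minimizer over $I^n$ of $\hat R_\phi+\lambda h_j$ with $\lambda>0$ is a solution, as is every minimizer of $\hat R_\phi$ subject to $h_j\le\tau$. A bound for all solutions therefore covers every rule for choosing $j$, $\lambda$, or $\tau$, including rules that know the truth.

### 2.2 Conditions on the Loss Function

Let $\phi:\mathbb R\to\mathbb R$ be convex, and let $C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ be the conditional $\phi$-risk.

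*Assumption A.* The restriction of $\phi$ to $I$ is differentiable, and for some $L\ge1$:

A.1. On $I$, $|\phi'|\le L$ and $\phi'$ is $L$-Lipschitz.

A.2. $\phi'(1)\le-1/L$.

A.3. $C_{\eta_a}(\alpha)-C_{\eta_a}(a)\ge(\alpha-a)^2/L$ for $\alpha\in I$ and $|a|\le1$, where
$$\eta_a=\frac{\phi'(-a)}{\phi'(a)+\phi'(-a)}.$$

The probability $\eta_a$ is chosen so that $a$ minimizes $C_{\eta_a}$. Condition A.2 is a normalization. A convex classification-calibrated loss has $\phi'(0)<0$ (Bartlett et al. 2006, thm. 2), so A.2 holds after rescaling the argument. The exponential, logistic, quadratic, and truncated quadratic losses then satisfy all three conditions on every bounded $I$. The logistic loss satisfies A.1 and A.2 with $I=\mathbb R$, and the hinge loss satisfies them with $I=[-1,1]$.

### 2.3 Quiet Signs and the Main Lower Bound

For $S\subseteq\{1,\dots,n\}$, write $\xi^S=\prod_{i\in S}\xi_i$.

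*Definition 3.* A random vector $\xi\in\{\pm1\}^n$ is *$t$-quiet* if
$$\sum_{1\le|S|\le t}(\mathbf E\xi^S)^2\le1.$$
We define $\mathrm{Rad}_t(\mathcal F)$ as the supremum of $\mathbf E\sup_{f\in\mathcal F}\langle\xi,f\rangle$ over $t$-quiet $\xi$.

Unbiased $t$-wise independent signs are $t$-quiet. More generally, the definition asks for a bounded low-degree likelihood ratio, the criterion used to predict computational hardness by Hopkins et al. (2017) and Bandeira, Kunisky, and Wein (2020). We take $t$ to be an integer with
$$t\ge C\log(rn)\,(\log\log(rn))^3, \tag{3}$$
for a sufficiently large absolute constant $C$.

**Theorem 1.** Suppose that A.1, A.2, and (3) hold. Fix a semidefinite method of size $r$, a finite set $\mathcal F\subseteq[-1,1]^n$, and $\gamma\in(0,1]$ with $n\gamma^2\ge C\log(rn)$. Put $\epsilon=\gamma/(16000L^2)$. Then there is a subset $\mathcal F_0\subseteq\mathcal F$ with the following properties.

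1. For every $t$-quiet $\xi$,
$$\Pr\Big(\max_{f\in\mathcal F_0}\langle\xi,f\rangle\ge\gamma\Big)\le\frac1n.$$
2. Let $f\in\mathcal F\setminus\mathcal F_0$, and let the labels be independent with $|\Pr(Y_i=1)-\eta_{f_i}|\le\epsilon$. With probability at least $1-1/n$, every solution $u$ satisfies $\|u-f\|_n>\epsilon$.

If $\mathrm{Rad}_t(\mathcal F)\ge2\gamma$, then part 1 forces $\mathcal F_0\ne\mathcal F$. Under A.3 and $\Pr(Y_i=1)=\eta_{f_i}$, part 2 then gives an excess $\phi$-risk of at least $\epsilon^2/L$ at the design points. This is (2).

The theorem rests on the following fact: a small relaxation that is uncorrelated with independent signs is also uncorrelated with quiet signs.

**Theorem 2.** Let $K_1,\dots,K_M\subseteq[-1,1]^n$ be nonempty sets whose sizes sum to at most $r$, and suppose that $\mathrm{Rad}(K_j)\le w$ for every $j$. If (3) holds and $\xi$ is $t$-quiet, then with probability at least $1-1/n$,
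$$\max_j\sup_{u\in K_j}\langle\xi,u\rangle\le500\left(w+8\sqrt{\frac{\log(rn)}n}\right).$$

*Proof of Theorem 1.* Put $w=\gamma/1000$, so that $\epsilon=w/(16L^2)$. Define
$$K_j(\tau)=\{p\in[-1,1]^n:\ \|v-p\|_n\le\epsilon\text{ for some }v\in I^n\text{ with }h_j(v)\le\tau\},$$
$$\tau_j(f)=\min\{h_j(v):v\in I^n,\ \|v-f\|_n\le\epsilon\}.$$
Let $\mathcal F_0$ consist of the $f$ for which some $j$ has $\tau_j(f)<\infty$ and $\mathrm{Rad}(K_j(\tau_j(f)))\le w$.

For such $f$ and $j$, we have $f\in K_j(\tau_j(f))$. The sets $K_j(\tau)$ increase with $\tau$, so $\mathcal F_0$ is covered by at most one set for each $j$, each with Rademacher average at most $w$. Each set is obtained from the epigraph of $h_j$ by fixing $\tau$ and adding at most $6n+1$ linear inequalities. Their total size is therefore at most $8rn$. Theorem 2 and the condition on $n\gamma^2$ give part 1.

For part 2, fix $f\notin\mathcal F_0$ and an index $j$. If $\tau_j(f)=\infty$, then no solution for $h_j$ is within $\epsilon$ of $f$. Otherwise, $K=K_j(\tau_j(f))$ has $\mathrm{Rad}(K)>w$. Put
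$$\zeta_i=-Y_i\phi'(Y_if_i),\qquad Z=\sup_{p\in K}\langle\zeta,p-f\rangle.$$

Suppose that $u$ is a solution for $h_j$ with $\|u-f\|_n\le\epsilon$, and put $g_i=-Y_i\phi'(Y_iu_i)$. Take $p\in K$, with $v$ as in the definition of $K$. Then $h_j(v)\le\tau_j(f)\le h_j(u)$, so first-order optimality gives $\langle g,v-u\rangle\le0$. By A.1,
$$\langle\zeta,p-f\rangle=\langle\zeta-g,p-f\rangle+\langle g,p-v\rangle+\langle g,v-u\rangle+\langle g,u-f\rangle\le4L\epsilon.$$
Thus an accurate solution can exist only if $Z\le w/(4L)$.

We now bound $\mathbf EZ$ from below. Suppose first that $\Pr(Y_i=1)=\eta_{f_i}$. Then $\zeta_i$ has mean 0 and takes two values, one at least $1/L$ and the other at most $-1/L$. A convex function lies below its chord between these values. Hence its expectation at $\zeta_i$ is at least its expectation at $y_i/L$, where $y_i$ is a uniform sign. Applying this to one coordinate at a time gives $\mathbf EZ\ge\mathrm{Rad}(K)/L>w/L$.

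Changing one label changes $Z$ by at most $4L/n$. By coupling, the permitted perturbation of the label probabilities lowers $\mathbf EZ$ by at most $4L\epsilon$, so that $\mathbf EZ\ge3w/(4L)$ in general. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr\big(Z\le w/(4L)\big)\le\exp\big(-nw^2/(32L^4)\big).$$
A union bound over the $M\le r$ penalties completes the proof. ∎

### 2.4 Examples

Let $x\in\{-1,0,1\}^{km}$ consist of $k$ independent blocks $x^{(1)},\dots,x^{(k)}$ of length $m$. Each block has one nonzero entry, whose position and sign are uniform. We call $x$ a *random $k$-sparse point*. For $s\in\{\pm1\}^{km}$, divided into blocks in the same way, define
$$\chi_s(x)=\prod_{l=1}^k s^{(l)\top}x^{(l)}.$$
The next lemma is a standard counting argument.

**Lemma 1.** Let $k\ge3$, $t\ge2$, and $n\le m^{k/2}t^{1-k/2}/100$. With probability at least $.99$, independent random $k$-sparse points $x_1,\dots,x_n$ are distinct, and the signs $\chi_s(x_i)$ are unbiased and $t$-wise independent for uniform $s$.

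*Example 1 (Rank-one tensors).* The class $\mathcal F=\{\chi_s\}$ describes the completion of a rank-one sign tensor of order $k$. It has $\mathrm{Rad}(\mathcal F)\le\sqrt{2km/n}$, whereas Lemma 1 gives $\mathrm{Rad}_t(\mathcal F)=1$. For fixed $k$, every method of polynomial size therefore has constant error at the design points until $n$ reaches $m^{k/2}$, up to logarithmic factors. For $k=3$, this is the threshold that Barak and Moitra (2016) established for the sum-of-squares hierarchy.

Now take $k=3$ and $n=\Delta m$ for a large constant $\Delta$, so that $t$ can be proportional to $m$. Then $\mathrm{Rad}(\mathcal F)\le\sqrt{6/\Delta}$. By Theorem 2, applied after intersecting with the cube, every $K\supseteq\mathcal F$ of size at most $\exp(c_\Delta m/\log^3m)$ has $\mathrm{Rad}(K)\ge1/500-o(1)$. Thus strongly refuting random 3-XOR instances requires semidefinite relaxations of nearly exponential size, even when the relaxation depends on the constraint hypergraph.

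*Example 2 (Hinge loss).* Let $I=[-1,1]$, so that $\eta_a=1/2$. Take $f\in\{\pm1\}^n$ in $\mathcal F\setminus\mathcal F_0$, and let $\Pr(Y_i=f_i)=1/2+\epsilon$. By Theorem 1, with high probability every solution has excess hinge risk $2\epsilon\|u-f\|_n>2\epsilon^2$. Equivalently, the classifier that predicts 1 with probability $(1+u_i)/2$ has excess 0–1 risk greater than $\epsilon^2$.

## 3. SUMS OF SQUARES AND SEMIDEFINITE RELAXATIONS

### 3.1 Smoothing a Positive Semidefinite Function

Let $V$ map $\{\pm1\}^n$ into a finite-dimensional Euclidean space with norm $|\cdot|$. For matrices and operators, this is the Frobenius norm. Write $V(y)=\sum_S\hat V_Sy^S$ and $\|V\|_p=(\mathbf E|V(y)|^p)^{1/p}$, with $y$ uniform. The parts of $V$ with $|S|\le\ell$ and $|S|>\ell$ are denoted by $V_{\le\ell}$ and $V_{>\ell}$.

The noise operator is
$$T_\tau V(x)=\sum_S\tau^{|S|}\hat V_Sx^S.$$
It averages $V$ after resampling each coordinate of $x$ with probability $1-\tau$, so it is a contraction in every $\|\cdot\|_p$. We use the hypercontractive inequality (O'Donnell 2014, chap. 9), which extends to Euclidean-valued functions by Minkowski's inequality:
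$$\|T_\tau V\|_p\le\|V\|_2\qquad\text{for }p\ge2\text{ and }0\le\tau\le(p-1)^{-1/2}. \tag{4}$$

From now on, $\rho=1/500$.

**Theorem 3.** Let $A$ map $\{\pm1\}^n$ into the symmetric $r\times r$ matrices, with $0\preceq A\preceq\mathrm{Id}$, and let $0<\epsilon\le1/16$. There is a matrix-valued polynomial $V$, with $r$ columns and degree at most
$$C\log(r/\epsilon)\,(\log\log(r/\epsilon))^3,$$
such that $\|T_\rho A-V^\top V\|_4\le\epsilon$. The constant $C$ is absolute.

The important feature is the dependence on $\epsilon$. Approximating the square root directly by a polynomial would require a degree that is a power of $1/\epsilon$. We need $\epsilon$ to be a negative power of $r$, so such a degree would be useless.

### 3.2 From Sums of Squares to Rademacher Averages

We use the factorization theorem for semidefinite lifts (Gouveia, Parrilo, and Thomas 2013; Fiorini et al. 2015) in the following form.

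**Lemma 2.** Let $K$ be nonempty and have size at most $r$. There are positive semidefinite matrices $B(u)$, $u\in K$, of order $r+1$, such that every affine function that is nonnegative on $K$ equals $\operatorname{tr}(AB(u))$ on $K$ for some $A\succeq0$.

*Proof of Theorem 2.* Put $N=rn$, $\delta=N^{-6}$, $\sigma=\sqrt{14\log N/n}$, $b=w+\sigma$, and $K=\bigcup_jK_j$. We may assume that $b<1$, since otherwise there is nothing to prove. Let
$$G=\Big\{y\in\{\pm1\}^n:\sup_{u\in K}\langle y,u\rangle\le b\Big\}.$$
By bounded differences, $\Pr(G^c)\le Me^{-n\sigma^2/2}\le\delta$.

Apply Lemma 2 to each $K_j$ and take direct sums, placing $B(u)$ in one block $j$ with $u\in K_j$. This gives positive semidefinite matrices of order at most $2r$ with
$$\operatorname{tr}\big(A(y)B(u)\big)=\mathbb 1_G(y)\,\big(b-\langle y,u\rangle\big)\qquad\text{for all }y\text{ and all }u\in K, \tag{5}$$
where $A=0$ outside $G$.

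Next we normalize. Let $\Sigma=\mathbf EA(y)$, whose range contains that of every $A(y)$. Replace $A$ by $\Sigma^{-1/2}A\Sigma^{-1/2}$ and $B$ by $\Sigma^{1/2}B\Sigma^{1/2}$, with the inverse taken on this range. Then (5) is preserved and $\mathbf E\operatorname{tr}A\le2r$. Averaging (5) over $y$ shows that $|B(u)|\le\operatorname{tr}B(u)\le2$. Finally, remove from $G$ the points where $\operatorname{tr}A>2r/\delta$, and set $A=0$ there. Now (5) still holds, $\Pr(G^c)\le2\delta$, and $\operatorname{tr}A\le2r/\delta$ everywhere.

Apply Theorem 3 to $\delta A/(2r)$ with $\epsilon=\delta^2/(2r)$, and rescale. We obtain $V$ of degree at most $\ell=O(\log N(\log\log N)^3)$ with $\|T_\rho A-V^\top V\|_4\le\delta$. We may take $\ell\ge2\log N$. Let $P=(T_\rho A)_{\le2\ell}$. By (4),
$$\|T_\rho A-P\|_4\le(\sqrt3\rho)^{2\ell}\|A\|_2\le\delta.$$
Hence $E=P-V^\top V$ has degree at most $2\ell$ and $\|E\|_4\le2\delta$. Because $V^\top V$ and $B(u)$ are positive semidefinite,
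$$\operatorname{tr}\big(P(x)B(u)\big)\ge-2|E(x)|\qquad\text{for every }x. \tag{6}$$

Put $y_0=1$, and for $0\le i\le n$ define $q_i=(T_\rho(y_i\mathbb 1_{G^c}))_{\le2\ell}$. By (4), $\|q_i\|_4\le\sqrt{2\delta}$. Applying $T_\rho$ to (5) and truncating at degree $2\ell$ gives
$$\operatorname{tr}\big(P(x)B(u)\big)=b-\rho\langle x,u\rangle-bq_0(x)+\frac1n\sum_{i=1}^nu_iq_i(x).$$
Together with (6), this shows that for every $x\in\{\pm1\}^n$,
$$\rho\sup_{u\in K}\langle x,u\rangle\le b+Z(x),\qquad Z=2|E|+|q_0|+\frac1n\sum_{i=1}^n|q_i|. \tag{7}$$

By (3), $t\ge4\ell$. If $F$ has degree at most $2\ell$, then $|F|^2$ has degree at most $t$. Definition 3 and the Cauchy–Schwarz inequality give $\mathbf E|F(\xi)|^2\le\sqrt2\|F\|_4^2$. It follows that $\mathbf EZ(\xi)\le14\sqrt\delta=14N^{-3}$, and Markov's inequality gives $\Pr(Z(\xi)>\sigma)\le1/n$. Substituting $x=\xi$ in (7) proves the theorem. ∎

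### 3.3 A Newton Iteration With Smoothing

To prove Theorem 3, we maintain a factorization $V^\top QV$. The outer factor is nearly of low degree. The middle factor may depend on $y$ in any way, and we control only its spectrum. A Newton step takes the square root of the condition number of $Q$, at the cost of moving one copy of $Q$ into $V$. A small amount of noise restores the low degree of $V$. The number of steps is doubly logarithmic in $r/\epsilon$, so the total noise stays bounded.

The algebraic step is the classical scaled Newton iteration for square roots (Higham 2008). Alternating Newton steps with smoothing is an idea from Nash (1956) and Moser (1961).

We first describe smoothing at the level of factors. Let $R\subseteq\{1,\dots,n\}$ contain each index independently with probability $1-\tau$, and let $z$ be uniform on $\{\pm1\}^n$. Let $y(x,R,z)$ agree with $z$ on $R$ and with $x$ elsewhere. For a Euclidean space $H$, let $\tilde H$ be the space of $H$-valued functions of $(R,z)$, with the $L_2$ inner product. Let $\Pi_j$ be the orthogonal projection onto the functions that have degree at most $j$ in $z$ for every $R$.

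Given linear maps $V(y):\mathbb R^r\to H$, define $\tilde V(x):\mathbb R^r\to\tilde H$ by
$$\big(\tilde V(x)a\big)(R,z)=V\big(y(x,R,z)\big)a.$$
Given symmetric operators $Q(y)$ on $H$, let $\tilde Q(x)$ be multiplication by $Q(y(x,R,z))$ on $\tilde H$. Then
$$\tilde V^\top\tilde Q\tilde V=T_\tau(V^\top QV),\qquad\tilde Q\tilde V=\widetilde{QV},\qquad|\tilde V|^2=T_\tau|V|^2. \tag{8}$$

For fixed $R$, the monomial $y^S$ becomes $x^{S\setminus R}z^{S\cap R}$, and these monomials are orthonormal in $(x,z)$. Therefore, for sets of integers $\mathcal A$ and $\mathcal B$, the part of $\tilde V$ with $x$-degree in $\mathcal A$ and $z$-degree in $\mathcal B$ has squared $L_2$ norm
$$\sum_S|\hat V_S|^2\Pr\big(|S\setminus R|\in\mathcal A,\ |S\cap R|\in\mathcal B\big). \tag{9}$$
Because $|S\cap R|$ is concentrated, restricting the degree in $z$ also restricts the degree in $x$.

**Lemma 3.** Let $J\ge2$, $\tau=1-1/J$, and $\ell>0$. Put
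$$j=(1+1/J)\ell/J,\qquad\ell'=(1+1/J)^2\ell,$$
and let $\beta\ge\exp(-\ell/(16J^3))$. For every $F$,

1. $\|\tilde F-\Pi_j\tilde F\|_2\le\|F_{>\ell}\|_2+\beta\|F\|_2$;
2. $\|(\Pi_j\tilde F)_{>\ell'}\|_2\le\beta\|F\|_2$, where the subscript refers to the degree in $x$.

Part 2 assumes nothing about the degree of $F$. This is what allows us to move $Q$ into $V$.

*Proof of Theorem 3.* Put
$$\delta=\frac\epsilon{4r},\qquad\lambda_0=\log\frac1\delta,\qquad J=2\lceil\log_2\lambda_0\rceil+2,\qquad\tau=1-\frac1J.$$
Then $2J+2\le1/\delta$ and $\tau^J\ge1/4$. Define
$$\lambda_{i+1}=2\log\cosh(\lambda_i/4),\qquad\ell_i=320J^3\lambda_0(1+1/J)^{2i}.$$
Lemma 3 applies to every $\ell_i$ with $\beta=\delta^{20}$.

We have $\lambda_{i+1}\le\min\{\lambda_i/2,\lambda_i^2/16\}$. The first bound brings $\lambda_i$ down to 1 within $\lceil\log_2\lambda_0\rceil$ steps, and the second then gives $\lambda_J\le16^{1-4\lambda_0}$. Consequently,
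$$\lambda_J\le\delta^3,\qquad\prod_{i<J}\cosh(\lambda_i/4)\le e^{\lambda_0/2}=\delta^{-1/2}. \tag{10}$$

*The iteration.* We construct $V_i$ and $Q_i$ with $e^{-\lambda_i}\mathrm{Id}\preceq Q_i\preceq\mathrm{Id}$ at every point. Start with $V_0=\mathrm{Id}$ and $Q_0=(1-\delta)A+\delta\,\mathrm{Id}$. Given $V_i$ and $Q_i$, let $\Pi$ be the projection in Lemma 3 for $\ell=\ell_i$, and put
$$U_i=\Pi\tilde V_i,\qquad D_i=\Pi\tilde Q_i\Pi.$$
We regard $D_i(x)$ as an operator on the range of $\Pi$, where its spectrum lies in $[e^{-\lambda_i},1]$. With the affine function $p_i(a)=(e^{\lambda_i/4}a+e^{-\lambda_i/4})/2$, define
$$V_{i+1}=p_i(D_i)U_i,\qquad Q_{i+1}=D_i\,p_i(D_i)^{-2}.$$
For $a\in[e^{-\lambda_i},1]$,
$$\frac a{p_i(a)^2}=\cosh^{-2}\Big(\frac{\log a}2+\frac{\lambda_i}4\Big)\in[e^{-\lambda_{i+1}},1],$$
so $Q_{i+1}$ has the required spectrum. Moreover,
$$V_{i+1}^\top Q_{i+1}V_{i+1}=U_i^\top\tilde Q_iU_i. \tag{11}$$
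The operator norm of $p_i(D_i)$ is at most $\cosh(\lambda_i/4)$. By (8) and (10), we therefore have the pointwise bound
$$|V_i|\le(r/\delta)^{1/2}\le1/\delta\qquad(i\le J). \tag{12}$$

*The degree.* Let $e_i=\|(V_i)_{>\ell_i}\|_2$, so that $e_0=0$. Part 1 of Lemma 3 gives $\|\tilde V_i-U_i\|_2\le e_i+\beta/\delta$. By (8),
$$V_{i+1}=\frac{e^{-\lambda_i/4}}2\,\Pi\tilde V_i+\frac{e^{\lambda_i/4}}2\Big(\Pi\,\widetilde{Q_iV_i}-\Pi\tilde Q_i(\tilde V_i-U_i)\Big).$$
Apply part 2 of Lemma 3 to $F=V_i$ and to $F=Q_iV_i$, and bound the last term by its full $L_2$ norm. This gives
$$e_{i+1}\le\cosh(\lambda_i/4)\,(e_i+2\beta/\delta).$$
By (10), $e_i\le2i\beta\delta^{-3/2}$. Hence
$$e_i+\beta/\delta\le\delta^{17}\qquad(i\le J). \tag{13}$$

*The error.* The function $\tilde V_i-U_i$ is bounded pointwise by $1/\delta$ and has $L_2$ norm at most $\delta^{17}$. Its $L_4$ norm is thus at most $\delta^8$. Comparing (8) with (11), and using (12), we get
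$$\big\|T_\tau(V_i^\top Q_iV_i)-V_{i+1}^\top Q_{i+1}V_{i+1}\big\|_4\le2\delta^7.$$
At the two ends of the iteration we have, pointwise,
$$|Q_0-A|\le\delta\sqrt r\le\epsilon/4,\qquad|V_J^\top(\mathrm{Id}-Q_J)V_J|\le\lambda_J/\delta^2\le\delta.$$
Since $T_\tau$ is a contraction,
$$\|T_{\tau^J}A-V_J^\top V_J\|_4\le\epsilon/4+\delta+2J\delta^7. \tag{14}$$

*Truncation.* It remains to replace $V_J$ by a polynomial. Smooth once more, now with parameter $\tau_*=\rho/\tau^J\le1/125$. Put $\ell=\ell_J$ and $W=\Pi_\ell\tilde V_J$. By (9), $\|\tilde V_J-W\|_2\le e_J$. Using (13) as before,
$$\|T_{\tau_*}(V_J^\top V_J)-W^\top W\|_4\le2\delta^7. \tag{15}$$

Let $W_a$ be the part of $W$ of degree exactly $a>\ell$ in $x$. Only sets with $|S|\le a+\ell<2a$ contribute to it. For these sets, $\Pr(|S\setminus R|=a)\le(4\tau_*)^a$. By (4), (9), and (12),
$$\|W_a\|_8\le7^{a/2}\|W_a\|_2\le(28\tau_*)^{a/2}/\delta\le2^{-a}/\delta.$$
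Thus $V=W_{\le\ell}$ satisfies $\|W-V\|_8\le\delta^3$. Since $|W|\le1/\delta$, Hölder's inequality gives $\|W^\top W-V^\top V\|_4\le\delta$. Combining this with (14) and (15),
$$\|T_\rho A-V^\top V\|_4\le\epsilon/4+3\delta\le\epsilon.$$
The degree of $V$ is at most $\ell_J\le320e^2J^3\lambda_0$, as claimed. ∎

## 4. ESTIMATION RATES UNDER RANDOM DESIGN

We now consider iid data and the ordinary $\phi$-risk. Given a marginal distribution $\mu$ and a function $f$ with values in $\{\pm1\}$, let $P_f$ be the law under which $X\sim\mu$ and $\Pr(Y=1\mid X)=\eta_{f(X)}$. The label is then $f(X)$, flipped with the constant probability $1-\eta_1$, and $R_\phi(f)=R_\phi^*$.

An estimator $\hat f$ *has size $r$* if $(\hat f(X_1),\dots,\hat f(X_n))$ is always a solution of a semidefinite method of size $r$ determined by $X_1,\dots,X_n$. The method may use knowledge of $\mu$, and the values of $\hat f$ outside the sample are unrestricted.

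We consider two families indexed by $s\in\{\pm1\}^d$: the *parities* $f_s(x)=\prod_{j:x_j\ne0}s_j$ and the *halfspaces* $f_s(x)=\operatorname{sign}(s^\top x)$.

**Theorem 4.** Under Assumption A, there is a $c>0$ for which the following holds. Suppose that $n\ge d/c$ and
$$\log(rn)\,(\log\log(rn))^3\log n\le cd.$$
For each of the two families, there is a distribution $\mu$ on $\{-1,0,1\}^d$ with the following properties.

1. For every estimator $\hat f$ of size $r$, there is an $s$ such that, with probability at least $1/2$ under $P_{f_s}$,
$$R_\phi(\hat f)-R_\phi^*\ge\begin{cases}c&\text{for parities,}\\ c/\log n&\text{for halfspaces.}\end{cases}$$
2. For every $s$ and every sample size $n'$, a linear-time algorithm returns $f_s$ exactly with probability at least $1-de^{-cn'/d}$.

When $n$ is polynomial in $d$, part 1 applies up to $\log r$ of order $d/\log^4d$. This is optimal up to the logarithmic factor. Indeed, the convex hull of either family has size $O(2^d+n)$, and the usual Rademacher bound gives its empirical $\phi$-risk minimizer an expected excess of $O(\sqrt{d/n})$. Halfspaces with random label noise can also be learned in polynomial time under every marginal on this domain (Blum, Frieze, Kannan, and Vempala 1998).

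The construction mixes easy and hard covariates, as Daniely and Malach (2020) did for linear methods. The halfspace case uses the correlation between majority and parity, which underlies the conditional hardness result of Kalai, Klivans, Mansour, and Servedio (2008). The next lemma transfers Theorem 1 to random design.

**Lemma 4.** Suppose that Assumption A and (3) hold, and that $n\gamma^2\ge C\log(rn)$. Let $\mu$ be supported on at most $2n$ points and give mass $1/(2n)$ to each of the distinct points $z_1,\dots,z_n$. Let $(f,\xi)$ be random, where $f$ takes values in $\{\pm1\}$ and $\xi$ consists of unbiased $t$-wise independent signs. Suppose that
$$\Pr\Big(\frac1n\sum_i\xi_if(z_i)\ge\gamma\Big)\ge.9.$$
Then for every estimator of size $r$, there is a value of $f$ for which $R_\phi(\hat f)-R_\phi^*\ge c\gamma^2$ with probability at least $1/2$ under $P_f$.

*Proof of Theorem 4.* Let $t$ be the least integer satisfying (3). In both cases, $\mu$ spreads half of its mass uniformly over the unit vectors $\mathbf e_1,\dots,\mathbf e_d$, and half uniformly over further points $z_1,\dots,z_n$. Let $s$ be uniform on $\{\pm1\}^d$.

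For parities, choose $z_i\in\{0,1\}^d$ successively so that any $t$ of the vectors $\mathbf e_1,\dots,\mathbf e_d,z_1,\dots,z_n$ are linearly independent modulo 2. This is possible because at each step at most $(2n)^t<2^d$ vectors are excluded. The signs $\xi_i=f_s(z_i)$ are unbiased and $t$-wise independent. Lemma 4 applies with $\gamma=1$.

For halfspaces, let $k$ be the least odd integer with $2^k\ge100n$, and let $m=\lfloor d/k\rfloor$. The hypothesis gives $m\ge4t$, so Lemma 1 applies. Draw the $z_i$ as random $k$-sparse points, padded with zeros.

For fixed $s$, the $k$ numbers $s^{(l)\top}z_i^{(l)}$ are independent uniform signs. Their majority is $f_s(z_i)$ and their product is $\chi_s(z_i)$. The correlation between majority and product has absolute value
$$2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}$$
(O'Donnell 2014, sec. 5.3). Put $\xi_i=\pm\chi_s(z_i)$, with the sign of this correlation, and let $\gamma=(8k)^{-1/2}$. For each $s$, Hoeffding's inequality gives
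$$\Pr\Big(\frac1n\sum_i\xi_if_s(z_i)<\gamma\Big)\le e^{-n/(16k)}\le.01.$$
By Markov's inequality and Lemma 1, some choice of the $z_i$ satisfies all the conditions of Lemma 4. Since $k=O(\log n)$, part 1 follows.

For part 2, note that $f_s(\mathbf e_j)=s_j$ in both families. Estimate $s_j$ by the majority label among the examples with $X=\mathbf e_j$. Conditions A.1 and A.3 give
$$2L(2\eta_1-1)\ge C_{\eta_1}(-1)-C_{\eta_1}(1)\ge4/L.$$
By the Chernoff bound, the probability of an error or a tie in vote $j$ is at most
$$\left(1-\frac{1-2\sqrt{\eta_1(1-\eta_1)}}{2d}\right)^{n'}\le e^{-cn'/d}.$$
Summing over $j$ completes the proof. ∎

### 4.1 Signs and Values

The excess $\phi$-risk in these results cannot be replaced by the excess 0–1 risk of $\operatorname{sign}(\hat f)$. A linear program can evaluate a circuit on integral inputs (Avis, Bremner, Tiwary, and Watanabe 2019) and report the answer at a vanishing scale.

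*Example 3.* Consider the parity problem with the hinge loss. Let $\mathcal T$ be the convex hull of the four points $(a,b,ab)$ with $a,b\in\{\pm1\}$. Define a class of functions $g$ as follows. Choose $\sigma\in[-1,1]^d$ and set $g(\mathbf e_j)=\sigma_j$. For each $z_i$, with nonzero coordinates $j_1,\dots,j_p$, choose numbers with $q_0=1$ and $(q_{l-1},\sigma_{j_l},q_l)\in\mathcal T$, and set $g(z_i)=q_p/(2n)$. This class has size $O(nd)$.

Suppose that all $d$ votes are strict and correct, and put $\Delta=\sum_j|\sigma_j-s_j|$. Checking the vertices of $\mathcal T$ shows that $|q_l-q_{l-1}s_{j_l}|\le|\sigma_{j_l}-s_{j_l}|$, so that $|q_p-f_s(z_i)|\le\Delta$. Relative to the choice $\sigma=s$, the total hinge loss rises by at least $\Delta$ on the unit vectors and falls by at most $\Delta/2$ elsewhere. The minimizer therefore has $\sigma=s$, and its sign is the Bayes rule. Its values have magnitude $1/(2n)$ on half of the population, however, so (1) does not detect this success.

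## 5. CONCLUSIONS

A calibrated convex loss preserves the Bayes rule, but restricting the size of the convex program can make its surrogate risk impossible to minimize accurately. A semidefinite method of size $r$ is limited by a Rademacher average in which only about $\log r$ signs at a time need be independent. On some problems that a majority vote solves, every such method must be of nearly exponential size to achieve small $\phi$-risk. No choice of kernel, dictionary, relaxation hierarchy, or tuning rule avoids this.

Three questions remain. We do not know whether a small value of $\mathrm{Rad}_t(\mathcal F)$ always yields an accurate method of size $n^{O(t)}$, which would make (2) a characterization. We have not optimized the factor 500 in Theorem 2, and a factor tending to 1 would give sharp thresholds. Finally, our results do not cover penalties that have efficient separation oracles but no small semidefinite description.

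## APPENDIX A: PROOFS

**Proof of Lemma 1.** For nonempty $S$, the mean of $\prod_{i\in S}\chi_s(x_i)$ over $s$ vanishes unless, in every block, each position is used an even number of times. In that case, for each block, the $q=|S|$ points can be matched in pairs with equal positions. This has probability at most $(q/m)^{q/2}$ per block. The probability that it happens for some $S$ with $|S|\le t$ is at most
$$\sum_{q=2}^t\Big(\frac{en}q\Big)^q\Big(\frac qm\Big)^{qk/2}\le\sum_{q\ge2}\Big(\frac e{100}\Big)^q<.01.$$
The case $q=2$ also excludes repeated points. ∎

**Proof of Lemma 2.** Let $\mathcal S=\{(u,v):\mathcal M(u,v)\succeq0\}$, let $p_0$ be in its relative interior, and let $H$ be the range of $\mathcal M(p_0)$. For $p\in\mathcal S$, the point $p_0$ is a proper convex combination of $p$ and a point of $\mathcal S$. Hence the range of $\mathcal M(p)$ lies in $H$. The same then holds on the affine hull of $\mathcal S$.

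Restrict the variables to this hull and the matrices to $H$. The resulting description of $\mathcal S$ is strictly feasible. A strictly feasible semidefinite program with finite value has an optimal dual solution with the same value (Ben-Tal and Nemirovski 2001, thm. 2.4.1). Thus an affine function that is nonnegative on $K$ equals $\operatorname{tr}(A_0\mathcal M(u,v))+a$ on $\mathcal S$, with $A_0\succeq0$ and $a\ge0$. Choose a feasible $v(u)$ for each $u\in K$, and put $B(u)=\mathcal M(u,v(u))\oplus1$ and $A=A_0\oplus a$. ∎

**Proof of Lemma 3.** The variable $|S\cap R|$ is binomial with mean $|S|/J$. If $|S|\le\ell$, the upper Chernoff bound gives
$$\Pr(|S\cap R|>j)\le\exp\big(-\ell/(3J^3)\big)\le\beta^2.$$
If $|S|>\ell'$, then $j<(1-1/(J+1))|S|/J$, and the lower Chernoff bound gives
$$\Pr(|S\cap R|\le j)\le\exp\Big(-\frac{|S|}{2J(J+1)^2}\Big)\le\beta^2.$$
Part 1 follows from (9) and the first bound. For part 2, note that $|S\setminus R|>\ell'$ implies $|S|>\ell'$, and use (9) with the second bound. ∎

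**Proof of Lemma 4.** Draw the covariates independently of $(f,\xi)$. Define $\xi'\in\{\pm1\}^n$ by setting $\xi'_l=\xi_i$ if $X_l$ is the first occurrence of $z_i$, and by using fresh uniform signs elsewhere. Given the covariates, $\xi'$ is $t$-quiet. Put $\Gamma=\frac1n\sum_l\xi'_lf(X_l)$.

Each $z_i$ appears with the same probability, which is at least $1-e^{-1/2}>.39$. So for any $(f,\xi)$ in the event assumed in the lemma, the conditional mean of $\Gamma$ is at least $.39\gamma$. Changing one covariate and its fresh sign changes at most three terms of $\Gamma$. By bounded differences and the condition on $n\gamma^2$, we get $\Pr(\Gamma\ge\gamma/3)\ge.89$.

Given the covariates, apply Theorem 1 with $\gamma/3$ to the set of possible vectors $(f(X_l))_l$. By part 1, the probability that $\Gamma\ge\gamma/3$ and this vector lies in $\mathcal F_0$ is at most $1/n$. Let $\mu_n$ be the empirical distribution of the covariates. By part 2, with probability at least $.89-2/n$,
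$$\sum_x\mu_n(x)|\hat f(x)-f(x)|>\frac\gamma{48000L^2}.$$

The quantity $\sum_x\mu_n(x)^2/\mu(x)$ has mean at most 3, so it is at most 12 with probability at least $3/4$. Both events hold with probability at least $1/2$. When they do, A.3 and the Cauchy–Schwarz inequality give
$$R_\phi(\hat f)-R_\phi^*\ge\frac1L\sum_{x:\mu_n(x)>0}\mu(x)\big(\hat f(x)-f(x)\big)^2\ge\frac1{12L}\Big(\frac\gamma{48000L^2}\Big)^2.$$
The probability is an average over $f$, so the same bound holds for some fixed $f$. ∎
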